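# Universal compression of vector Gaussian sources with unknown mean and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attenuation of a collection of densities is the smallest factor to within which one density can dominate all of them. Orlitsky and Santhanam computed it for $n$ samples of a scalar Gaussian whose mean and variance lie in given intervals. We treat Gaussians in dimension $d$ whose mean lies in an arbitrary compact set and whose covariance matrix has its spectrum in a given interval. We give an explicit formula for the logarithm of the attenuation, valid for all $n$ and $d$, with error $O(d)$ against a main term of order at least $d\min(n,d)$. We also bound the factor contributed by the mean between two attenuations of known-covariance classes, and we locate two thresholds. With known mean and variance ratio $\kappa$, the attenuation is asymptotic to $\kappa^{n(d-n)/2}$ when $d/n$ stays above 4, and is exponentially larger when $d/n$ stays below 4. When $n$ is at least a large multiple of $d$, Rissanen's classical approximation is asymptotically exact if and only if $n/d^4\to\infty$. Its error on the logarithmic scale is of exact order $d^2n^{-1/2}+d^{8/3}n^{-2/3}$.

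---

To compress data from an unknown member of a collection $\mathcal P$ of densities, one looks for a single density that is nowhere much smaller than any member. The best achievable factor is the *attenuation*
$$
\hat A(\mathcal P)=\inf_q\sup_x\sup_{p\in\mathcal P}\frac{p(x)}{q(x)}=\int\sup_{p\in\mathcal P}p(x)\,dx .
$$
The second equality is due to Shtarkov [1], and $\ln\hat A$ is the worst case redundancy, or minimax regret.

Orlitsky and Santhanam [2] evaluated this integral for $n$ i.i.d. scalar Gaussians with mean in $[-\alpha/2,\alpha/2]$ and variance in $[\sigma_m^2,\sigma_M^2]$. It grows linearly in $n$, in agreement with Rissanen's formula [3], which charges a factor $\sqrt n$ for each parameter of a fixed model. A Gaussian source in $\mathbb R^d$ has $d(d+3)/2$ parameters, and this number can easily exceed $n$. Asymptotics for a fixed model then give no information.

Several related problems have been solved. For known covariance, Mourtada [4] expressed the attenuation of any convex set of means through its intrinsic volumes, and found the order of its logarithm for nonconvex sets. For unknown covariance, Hirai and Yamanishi [5, 6] bound the integral over only those sequences whose sample mean and covariance lie in the parameter set. There are no such sequences if $n\le d$. Dowty [7] gives higher order expansions of such restricted integrals for fixed exponential families, and Miyaguchi [8] evaluates a version weighted by a luckiness function. We know of no earlier sharp evaluation of the full integral with unknown covariance and growing dimension.

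Attenuation is unchanged by rescaling the data, so we take $\sigma_m=1$ and put $\kappa=\sigma_M^2/\sigma_m^2$. For a nonempty compact $K\subset\mathbb R^d$, let $G^n_{K,\kappa}$ consist of the densities of $n$ i.i.d. samples from $N(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\mu\in K$ and $\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I$. Throughout,
$$
\gamma=d/n,\qquad m=\min(n,d).
$$

We first take the mean to be known (Theorem 1), and then separate the costs of the mean and the covariance (Theorem 2). Together these give the main result, Theorem 3, which estimates $\ln\hat A(G^n_{K,\kappa})$ for all $n,d,\kappa,K$. The thresholds $d=4n$ and $n\asymp d^4$ are Theorems 4 and 5.

**Remark.** Our expressions are exact when the mean is known (Lemma 1) and when $d=1$ and $K$ is an interval (Example 2, which recovers [2]). When both parameters are unknown and $d\ge2$, we obtain two-sided estimates and not an identity. For known mean and fixed $\gamma$, the existence of a variational limit for $n^{-2}\ln\hat A$ belongs to the standard large deviation theory of Wishart matrices [9]. Theorem 1 solves the variational problem and bounds the error uniformly in $\gamma$.

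Vectors and matrices are in bold, and $|\cdot|$ denotes a Euclidean norm or a determinant. We write $\Delta(\mathbf x)=\prod_{i<j}|x_i-x_j|$ and $\Gamma_p(a)=\pi^{p(p-1)/4}\prod_{j=0}^{p-1}\Gamma(a-j/2)$. The positive constants $c,C$, and those in $O(\cdot)$, are absolute unless stated otherwise.

## 1. Gaussians with known mean and unknown covariance

For a $d\times k$ matrix $\mathbf Y$, let
$$
\psi(\mathbf Y)=\max_{\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I}\frac{\exp\left(-\frac12\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf Y\mathbf Y^T\right)}{(2\pi)^{nd/2}|\boldsymbol\Sigma|^{n/2}},\qquad Z_k=\int_{\mathbb R^{d\times k}}\psi(\mathbf Y)\,d\mathbf Y,
$$
with $Z_0=(2\pi)^{-nd/2}$. The attenuation for a known mean is $Z_n$. We will need $Z_{n-1}$ when the mean is unknown. For $x\ge0$ put
$$
\hat v(x)=\min(\max(x,1),\kappa),\qquad f(x)=\min_{1\le v\le\kappa}\Big(\ln v+\frac xv\Big),\qquad h(x)=\frac{x}{\hat v(x)} .
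$$
The minimum is attained at $\hat v(x)$, and $xf'(x)=h(x)$. For a weight $w\ge0$ on $(0,\infty)$, let
$$
S_p(w)=\frac1{p!}\int_{(0,\infty)^p}\Delta(\mathbf x)\prod_{i=1}^pw(x_i)\,d\mathbf x,\qquad S_0(w)=1 .
$$

**Lemma 1.** Let $k\ge1$, $p=\min(d,k)$ and $w(x)=x^{(|d-k|-1)/2}e^{-nf(x)/2}$. Then
$$
Z_k=\frac{(\pi n)^{dk/2}\,\pi^{p^2/2}}{(2\pi)^{nd/2}\,\Gamma_p(d/2)\,\Gamma_p(k/2)}\,S_p(w).
$$
Here $S_p(w)$ is the Pfaffian of the skew-symmetric matrix with entries $\iint\operatorname{sgn}(y-x)\,x^{i-1}y^{j-1}w(x)w(y)\,dx\,dy$, for $1\le i,j\le p$. If $p$ is odd, the matrix is bordered by a last column with entries $\int x^{i-1}w(x)\,dx$.

*Proof.* Among matrices $\boldsymbol\Sigma$ with a given spectrum, $\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf Y\mathbf Y^T$ is minimized by one that commutes with $\mathbf Y\mathbf Y^T$. The maximization therefore splits into scalar problems, and
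$$
\psi(\mathbf Y)=(2\pi)^{-nd/2}\exp\Big(-\frac n2\sum_if(x_i)\Big),\tag{1}
$$
where the $x_i$ are the eigenvalues of $\mathbf Y\mathbf Y^T/n$. Zero eigenvalues do not contribute, since $f(0)=0$. The formula now follows from the Wishart change of variables [10, Theorems 2.1.14 and 3.2.17]. The Pfaffian form is de Bruijn's identity [11], used in the same way for Wishart matrices in [12]. ∎

**Example 1** (dimension 1). Split the integral at $1$ and $\kappa$. This gives
$$
Z_n=1+\frac{(n/2e)^{n/2}}{\Gamma(n/2)}\ln\kappa .
$$
For $n\ge2$, with $I_n=\Pr(\chi^2_{n-1}\le n)$, it also gives
$$
\sqrt{2\pi}\,Z_{n-1}=I_n+\frac{1-I_n}{\sqrt\kappa}+\frac{2(n/2)^{(n-1)/2}e^{-n/2}}{\Gamma((n-1)/2)}\Big(1-\frac1{\sqrt\kappa}\Big).
$$

In higher dimensions the growth of $Z_n$ is hard to read from the Pfaffian. It is governed by the interval $[l,r]$ over which the sample eigenvalues spread under the optimal universal density. For $0\le l\le r$, write
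$$
x(\theta)=\frac{l+r}2+\frac{r-l}2\cos\theta,\qquad\langle g\rangle=\frac1\pi\int_0^\pi g(x(\theta))\,d\theta .
$$
We define $l$ and $r$ by the two equations
$$
\langle h\rangle=1+\gamma,\qquad\sqrt{lr}\,\langle1/\hat v\rangle=|1-\gamma| .\tag{2}
$$
Both averages are elementary functions of $l$ and $r$. Define $a_0,a_1,\dots$ by
$$
f(x(\theta))-|1-\gamma|\ln x(\theta)=\sum_{k\ge0}a_k\cos k\theta ,
$$
and put
$$
\mathcal E(\gamma,\kappa)=\frac{\min(1,\gamma)^2}2\ln\frac{r-l}4-\frac{\min(1,\gamma)}2\,a_0+\frac1{16}\sum_{k\ge1}ka_k^2,\qquad\Phi(\gamma,\kappa)=\mathcal E(\gamma,\kappa)-\mathcal E(\gamma,1).\tag{3}
$$
For $\kappa=1$ the endpoints are $(1\mp\sqrt\gamma)^2$.

The next lemma applies the classical method for equilibrium measures on one interval [13]. Let
$$
V(x)=\frac n2\big(f(x)-|1-\gamma|\ln x\big),\qquad L(\nu,\nu')=\iint\ln|x-y|\,d\nu\,d\nu',\qquad\mathcal F(\nu)=\frac12L(\nu,\nu)-\int V\,d\nu .
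$$
We use the following fact [13, Lemma I.1.8]. If $\nu,\nu'$ are compactly supported measures in the plane with equal mass and finite energy, then $L(\nu-\nu',\nu-\nu')\le0$, with equality only if $\nu=\nu'$.

The function $q(x)=xV'(x)=\frac n2(h(x)-|1-\gamma|)$ is nondecreasing and $\frac n2$-Lipschitz. With averages taken over $y$, set
$$
\ell=r-l,\qquad R(x)=|(x-l)(r-x)|^{1/2},\qquad H(x)=\Big\langle\frac{q(x)-q(y)}{x-y}\Big\rangle\in\Big[0,\frac n2\Big].
$$

**Lemma 2.** Equations (2) have a unique solution. It satisfies $l<r$ and $r>\kappa$. The density $\rho(x)=R(x)H(x)/(\pi x)$ on $(l,r)$ has mass $m$. It uniquely maximizes $\mathcal F$ among compactly supported measures on $[0,\infty)$ of mass $m$ and finite energy, and
$$
F:=\mathcal F(\rho)=n^2\mathcal E(\gamma,\kappa).
$$
With $U(x)=\int\ln|x-y|\,\rho(y)\,dy$, there is a constant $\lambda$ such that $\zeta=V-U-\lambda$ vanishes on $[l,r]$ and is nonnegative on $(0,\infty)$.

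*Proof.* The average $\langle h\rangle$ is at most 1 for $r\le\kappa$, and increases strictly to infinity in $r$ beyond $\kappa$. So for $0\le l\le\kappa(1+\gamma)$, the first equation determines a continuous function $r(l)>\kappa$, with $r(l)=l$ only at $l=\kappa(1+\gamma)$. Along this curve the left side of the second equation goes from $0$ to $1+\gamma>|1-\gamma|$. Hence a solution exists. Every solution has $l<r$, and $l=0$ exactly when $\gamma=1$.

Fix a solution. Then $\langle q\rangle=m$. If $l>0$, then $\langle1/y\rangle=1/\sqrt{lr}$, and hence $\langle q(y)/y\rangle=0$. On $\mathbb C\setminus[l,r]$, let $\mathcal R(z)=\sqrt{(z-l)(z-r)}\sim z$ and
$$
g(z)=\frac{\mathcal R(z)}z\Big\langle\frac{q(y)}{z-y}\Big\rangle .
$$
This function is analytic off $[l,r]$, including at $0$ when $l>0$, and $g(z)\sim m/z$ at infinity. Since $\langle1/(z-y)\rangle=1/\mathcal R(z)$, for every $x\ge0$ we have
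$$
zg(z)=q(x)+\mathcal R(z)\Big\langle\frac{q(y)-q(x)}{z-y}\Big\rangle .\tag{4}
$$
Take $x$ to be the point of $[l,r]$ nearest to $z$. The average in (4) is then at most $n/2$ in modulus. So $g$ is bounded near the cut, except that it is $O(|z|^{-1/2})$ at $0$ when $l=0$, in which case $q(0)=0$. Its boundary values on the cut are $g(x\pm i0)=V'(x)\mp i\pi\rho(x)$.

Cauchy's formula now gives $g(z)=\int\rho(y)\,dy/(z-y)$. Thus $\rho$ has mass $m$, and $U'=V'$ on $(l,r)$. Taking $z=x$ in (4) shows that $V'-U'$ equals $RH/x$ for $x>r$ and $-RH/x$ for $0<x<l$. This proves the assertion about $\zeta$.

For a competitor $\nu$ we have $\mathcal F(\nu)=F+\frac12L(\nu-\rho,\nu-\rho)-\int\zeta\,d\nu$, so $\rho$ is the unique maximizer. Since $r>\kappa$, we have $H>0$ on $[l,r]$. Thus $[l,r]$ is the support of the maximizer, and the solution of (2) is unique.

Finally, $\ln|x(\theta)-x(\varphi)|=\ln\frac\ell4-2\sum_{k\ge1}k^{-1}\cos k\theta\cos k\varphi$. Comparing cosine coefficients in $V=U+\lambda$ gives
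$$
\lambda=\frac n2a_0-m\ln\frac\ell4,\qquad\int\cos k\theta\;\rho(x)\,dx=-\frac n4ka_k\quad(k\ge1).
$$
Substituting in $F=-\frac12m\lambda-\frac12\int V\rho$ gives $F=n^2\mathcal E$. ∎

The following estimates provide the uniformity in $\gamma$. Let $\xi(x)=\min(|x-l|,|x-r|)/\ell$.

**Lemma 3.**

(a) $1+\gamma\le r\le2\kappa(1+\gamma)$ and $\ell\ge2\sqrt\gamma$.

(b) $\rho\le C\kappa^3m/R$ on $(l,r)$.

(c) $\zeta(x)\ge(\xi(x)-1)/2$ for all $x>0$.

*Proof.* (a) The bounds on $r$ follow from (2) and $x/\kappa\le h(x)\le x$. Also
$$
m\le\frac n{2\pi}\int_l^r\frac{R(x)}x\,dx=\frac n4(\sqrt r-\sqrt l)^2\le\frac{n\ell^2}{4r},
$$
so $\ell^2\ge4\min(1,\gamma)(1+\gamma)\ge4\gamma$.

(b) We must bound $R^2H/x$. If $\frac12\le\gamma\le2$, then $H\le m$ and $R^2/x\le r\le6\kappa$, which suffices. Otherwise $\sqrt{lr}\ge|1-\gamma|$ and (a) give $r/l\le36\kappa^2$. We claim that on $[l,r]$,
$$
R(x)^2H(x)\le C\operatorname{Cov}(q(y),y),\tag{5}
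$$
where the covariance is with respect to $\langle\cdot\rangle$.

Up to an additive constant, $q$ is a positive combination of $-(1-y)_+$ and $(y-\kappa)_+$. Both sides of (5) are linear in $q$ and vanish on constants. By rescaling and reflection, it is therefore enough to treat $[l,r]=[0,1]$ and $q(y)=-(u-y)_+$ with $0<u\le1$. The difference quotient of $q$ at $x,y$ is at most $\min(1,u/y)$ when $x\le u$, and at most $(u/x)\mathbf 1_{y<u}$ when $x>u$. Hence
$$
R^2H\le xH\le u\,\langle\min(1,u/y)\rangle\le Cu^{3/2}.
$$
Integration by parts shows that the covariance equals $\frac1\pi\int_0^uR\ge cu^{3/2}$. This proves (5).

Two nondecreasing functions have nonnegative covariance. Applying this to $q$ and $-1/y-y/r^2$ gives
$$
m=\operatorname{Cov}\big(q(y),-\sqrt{lr}/y\big)\ge\sqrt{lr}\,r^{-2}\operatorname{Cov}(q(y),y).
$$
With (5), this yields $R^2H/x\le Cm(r/l)^{3/2}\le C\kappa^3m$.

(c) Since $r>\kappa$, $V'$ is nondecreasing on $[r,\infty)$. By (4), $V'(r)=g(r)$. So for $x\ge r+\ell$,
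$$
\zeta'(x)\ge g(r)-g(x)=\int\frac{(x-r)\,\rho(y)\,dy}{(r-y)(x-y)}\ge\frac m{2\ell}.
$$
For $0<x<l$ we have $q(x)\le q(l)=l\,g(l)<0$, and hence $V'(x)\le g(l)$. So for $0<x\le l-\ell$, in the same way, $-\zeta'(x)\ge g(x)-g(l)\ge m/(2\ell)$. Integrate these bounds and use $\zeta\ge0$. ∎

**Theorem 1.** For all $n,d\ge1$ and $\kappa\ge1$,
$$
\ln Z_n=n^2\Phi(\gamma,\kappa)+\frac m2\ln\frac{r-l}{4\sqrt\gamma}+O(m\ln2\kappa).
$$
If $\kappa>1$, then $n^2\Phi(\gamma,\kappa)\ge c_\kappa\,md$, where $c_\kappa>0$ depends only on $\kappa$.

*Proof.* Put $S=S_m(x^{-1/2}e^{-V})$. We will show that
$$
\ln S=F+\frac m2\ln\frac\ell{mr}+O(m\ln2\kappa).\tag{6}
$$
By Lemma 1, $Z_n/S$ does not depend on $\kappa$, and $Z_n=1$ when $\kappa=1$. The first assertion then follows by subtracting (6) at $\kappa=1$ and using Lemma 3(a).

*Lower bound.* Cut $[l,r]$ into intervals $J_1,\dots,J_m$, each of $\rho$-mass one. Then $S$ is at least the integral of $\Delta(\mathbf x)\prod_ix_i^{-1/2}e^{-V(x_i)}$ over $J_1\times\dots\times J_m$. Jensen's inequality for the probability density $\prod_i\rho(x_i)$ on this box gives
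$$
\ln S\ge F-\frac12\sum_i\iint_{J_i^2}\ln|x-y|\,\rho(x)\rho(y)\,dx\,dy-\frac m2\ln r-\int\rho\ln\rho .
$$
The $i$th double integral is at most the logarithm of the length of $J_i$, so their sum is at most $m\ln(\ell/m)$. By Jensen's inequality and Lemma 3(b),
$$
\frac1m\int\rho\ln\rho\le2\ln\Big(\frac1m\int\rho^{3/2}\Big)\le\ln\frac m\ell+C\ln2\kappa .
$$
This proves the lower bound in (6).

*Upper bound.* We use Onsager's device of smearing point charges (see [14]), with radii chosen through the maximal function
$$
\rho^*(x)=\sup_{t>0}\frac1t\int_{x-t}^{x+t}\rho .
$$
Let $\nu_i$ be the uniform probability measure on the circle in $\mathbb C$ with center $x_i$ and radius $\eta_i=1/\rho^*(x_i)$. Then $L(\nu_i,\nu_i)=\ln\eta_i$, and $L(\nu_i,\nu_j)\ge\ln|x_i-x_j|$ by subharmonicity. Moreover,
$$
L(\nu_i,\rho)-U(x_i)=\int\ln_+\frac{\eta_i}{|x_i-y|}\,\rho(y)\,dy=\int_0^{\eta_i}\frac1t\Big(\int_{x_i-t}^{x_i+t}\rho\Big)dt\le1 .
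$$
Expand the inequality $L(\sum\nu_i-\rho,\sum\nu_i-\rho)\le0$, and use $F=-\frac12L(\rho,\rho)-m\lambda$. The result is
$$
\Delta(\mathbf x)\,e^{-\sum_iV(x_i)}\le e^{F+m}\prod_i\rho^*(x_i)^{1/2}e^{-\zeta(x_i)} .
$$

On $(l,r)$ we have $1/R\le\sqrt{2/\ell}\,(|x-l|^{-1/2}+|x-r|^{-1/2})$. The maximal function of $|x|^{-1/2}$ is at most $C|x|^{-1/2}$. So Lemma 3(b) gives $\rho^*\le C\kappa^3(m/\ell)\,\xi^{-1/2}$ on the whole line.

For $u\ge0$, splitting the integral at $u/2$ shows that
$$
\int_0^\infty|t-u|^{-1/4}t^{-1/2}e^{-|t-u|/2}\,dt\le C(1+u)^{-1/2}.
$$
Apply this with $u=l/\ell$ and $u=r/\ell$. In both cases $1+u\ge r/\ell$. By Lemma 3(c),
$$
\int_0^\infty\rho^*(x)^{1/2}x^{-1/2}e^{-\zeta(x)}\,dx\le C\kappa^{3/2}\sqrt{m\ell/r}.
$$
Since $m!\ge(m/e)^m$, the upper bound in (6) follows.

*Size of the main term.* The maximizer for $\kappa=1$ is the Marchenko–Pastur density $\rho_1=nR/(2\pi x)$, with endpoints $(1\mp\sqrt\gamma)^2$. Using it as a competitor in Lemma 2 gives $n^2\Phi\ge\frac n2\int(x-f(x))\rho_1(x)\,dx$, where the integrand is nonnegative. The region $x\ge1+\gamma+\sqrt\gamma$ has $\rho_1$-mass at least $cn\gamma/(1+\gamma)\ge cm/2$. On this region,
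$$
x-f(x)=\int_1^x(1-1/\hat v)\ge c_\kappa\min\big(x-1,(x-1)^2\big)\ge c_\kappa\gamma .
$$
The second assertion follows. ∎

## 2. Gaussians with unknown mean and covariance

If the covariance is known to be $v\mathbf I$ and the mean ranges over $K$, the attenuation is
$$
W_v(K)=(2\pi v)^{-d/2}\int_{\mathbb R^d}\exp\Big(-\frac{\operatorname{dist}(\mathbf z,\sqrt nK)^2}{2v}\Big)d\mathbf z .
$$
For convex $K$ with intrinsic volumes $\mathsf V_j(K)$, this equals $\sum_j\mathsf V_j(K)(n/2\pi v)^{j/2}$ [4, Theorem 2.1]. For the cube $[-\alpha/2,\alpha/2]^d$ it is $(1+\alpha\sqrt{n/2\pi v})^d$.

An orthogonal transformation of the $n$ samples replaces them by $[\mathbf Y,\mathbf z]$, where $\mathbf z$ is $\sqrt n$ times the sample mean and $\mathbf Y$ has $n-1$ columns. For fixed $\mathbf Y$, let $\phi(\mathbf z)=\psi([\mathbf Y,\mathbf z])$. Then
$$
\hat A(G^n_{K,\kappa})=\iint\max_{\boldsymbol\theta\in\sqrt nK}\phi(\mathbf z-\boldsymbol\theta)\,d\mathbf z\,d\mathbf Y,\qquad Z_n=\iint\phi\,d\mathbf z\,d\mathbf Y,\qquad Z_{n-1}=\int\phi(\mathbf 0)\,d\mathbf Y .\tag{7}
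$$
The function $\Lambda=-\ln\phi$ is a minimum of functions of the form $\frac12\mathbf z^T\boldsymbol\Sigma^{-1}\mathbf z+\text{const}$. Therefore:

(i) $\Lambda-|\mathbf z|^2/2$ is concave, and $|\nabla\Lambda(\mathbf z)|\le|\mathbf z|$ almost everywhere;

(ii) $\Lambda-|\mathbf z|^2/(2\kappa)$ is nondecreasing along rays from the origin;

(iii) $\phi(\mathbf 0)e^{-|\mathbf z|^2/2}\le\phi(\mathbf z)\le\phi(\mathbf 0)e^{-|\mathbf z|^2/(2\kappa)}$.

**Example 2** (dimension 1). Let $K=[-\alpha/2,\alpha/2]$. Since $\phi$ is even and decreases in $|z|$, (7) gives
$$
\hat A(G^n_{K,\kappa})=Z_n+\alpha\sqrt n\,Z_{n-1}.
$$
With Example 1, this is the exact formula of [2]. By the central limit theorem $I_n\to\frac12$. The limit is stated as 1 in [2], which does not affect the exact formula there.

For $d\ge2$, the most likely mean and covariance depend on each other. Their costs can nevertheless be separated.

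**Theorem 2.** Let $K^*$ be a ball with the same volume as $K$, or a point if that volume is zero. For all $n,d,\kappa$ and $K$,
$$
\max\big(W_\kappa(K^*),\ \kappa^{-d/2}W_1(K)\big)\ \le\ \frac{\hat A(G^n_{K,\kappa})}{Z_n}\ \le\ W_1(K).
$$
In particular, if $K$ is a ball, then $\hat A(G^n_{K,\kappa})=Z_nW_v(K)$ for some $v\in[1,\kappa]$.

*Proof.* By (7), it suffices to prove the same bounds for the ratio $\int\max_{\boldsymbol\theta}\phi(\mathbf z-\boldsymbol\theta)\,d\mathbf z\big/\int\phi$, with $\mathbf Y$ fixed. The lower bound $\kappa^{-d/2}W_1(K)$ is immediate from (iii).

*Upper bound.* We adapt the interpolation proof of the Sudakov–Fernique inequality [15]. A comparison of this type between two sets of Gaussian means is in [4, Theorem 4.1]. Here the set is fixed and the noise density changes.

Fix finitely many $\boldsymbol\theta_i\in\sqrt nK$ and $\beta>1$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. For $0\le t\le\pi/2$, put
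$$
p_i=\phi(\mathbf z-\boldsymbol\theta_i\cos t)\,\varphi(\mathbf w-\boldsymbol\theta_i\sin t),\qquad M=\Big(\sum_ip_i^\beta\Big)^{1/\beta},\qquad\pi_i=p_i^\beta/M^\beta .
$$
With $\mathbf a_i=\nabla\Lambda(\mathbf z-\boldsymbol\theta_i\cos t)$ and $\mathbf b_i=\mathbf w-\boldsymbol\theta_i\sin t$, we have
$$
\partial_tM=M\sum_i\pi_i\big(\cos t\;\mathbf b_i^T\boldsymbol\theta_i-\sin t\;\mathbf a_i^T\boldsymbol\theta_i\big).
$$
The integrals below are over $(\mathbf z,\mathbf w)$. By (i) and (iii), $M$ and $M\pi_i$ are locally Lipschitz, and they and their derivatives have Gaussian decay. So we may differentiate under the integral and integrate by parts.

We have $\nabla_{\mathbf z}(M\pi_i)=M\pi_i\big(-\beta\mathbf a_i+(\beta-1)\sum_j\pi_j\mathbf a_j\big)$. Take the inner product with $\boldsymbol\theta_i$, sum over $i$, and integrate:
$$
\int M\sum_i\pi_i\mathbf a_i^T\boldsymbol\theta_i=-\frac{\beta-1}2\int M\sum_{i,j}\pi_i\pi_j(\mathbf a_i-\mathbf a_j)^T(\boldsymbol\theta_i-\boldsymbol\theta_j).
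$$
The same identity holds with $\mathbf b$ in place of $\mathbf a$. For $0<t<\pi/2$, property (i) and the definition of $\mathbf b_i$ give
$$
-(\mathbf a_i-\mathbf a_j)^T(\boldsymbol\theta_i-\boldsymbol\theta_j)\le\cos t\,|\boldsymbol\theta_i-\boldsymbol\theta_j|^2,\qquad-(\mathbf b_i-\mathbf b_j)^T(\boldsymbol\theta_i-\boldsymbol\theta_j)=\sin t\,|\boldsymbol\theta_i-\boldsymbol\theta_j|^2 .
$$
Hence $\frac d{dt}\int M\ge0$. Comparing $t=0$ with $t=\pi/2$ and letting $\beta\to\infty$ gives
$$
\int\max_i\phi(\mathbf z-\boldsymbol\theta_i)\,d\mathbf z\le W_1(K)\int\phi .
$$
Now let the finite set increase to a dense subset of $\sqrt nK$.

*The lower bound $W_\kappa(K^*)$.* By (ii), the sets $E_s=\{\Lambda\le\Lambda(\mathbf 0)+s\}$ are star-shaped, and their radial functions satisfy $\varrho_{s+t}^2\le\varrho_s^2+2\kappa t$. Let $\varrho(s)$ be the radius of a ball with the volume of $E_s$. It increases continuously and strictly from $0$ to $\infty$. Since $\varrho(s)^2$ is the $L^{d/2}$ norm of $\varrho_s^2$ for the uniform law on the sphere, Minkowski's inequality gives
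$$
\varrho(s+t)^2\le\varrho(s)^2+2\kappa t .
$$
For $d=1$ this holds because $\Lambda$ is even.

Let $T$ be a standard exponential variable, and put $X=\varrho(T)$ and $X_0=\sqrt{2\kappa T}$. The last inequality says that $\Pr(X>t)=\chi(t)e^{-t^2/(2\kappa)}$, with $\chi$ nonincreasing and $\chi(0)=1$. Integrating against $kt^{k-1}dt$ gives
$$
\mathbb EX^k/\mathbb EX_0^k=\mathbb E\,\chi(\sqrt\kappa\,|\mathbf g_k|),
$$
where $\mathbf g_k$ is a standard Gaussian vector in $\mathbb R^k$. This ratio is nonincreasing in $k=0,1,\dots,d$.

Let $u$ be the radius of $\sqrt nK^*$. The Brunn–Minkowski inequality and the binomial theorem give
$$
\frac{\int\max_{\boldsymbol\theta}\phi(\mathbf z-\boldsymbol\theta)\,d\mathbf z}{\int\phi}=\frac{\mathbb E\operatorname{vol}(E_T+\sqrt nK)}{\mathbb E\operatorname{vol}(E_T)}\ge\frac{\mathbb E(X+u)^d}{\mathbb EX^d}\ge\frac{\mathbb E(X_0+u)^d}{\mathbb EX_0^d}=W_\kappa(K^*).
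$$
The statement for balls follows from the continuity of $W_v$ in $v$. ∎

The main theorem is now immediate.

**Theorem 3.** For all $n,d\ge1$, all $\kappa\ge1$ and every nonempty compact $K\subset\mathbb R^d$,
$$
\ln\hat A(G^n_{K,\kappa})=n^2\Phi(\gamma,\kappa)+\frac m2\ln\frac{r-l}{4\sqrt\gamma}+\ln W_1(K)+O(d\ln2\kappa).
$$
Here $l,r,\Phi$ are given by (2) and (3), and the implied constant is absolute. If $K$ is a ball, the formula holds with error $O(m\ln2\kappa)$ when $W_1$ is replaced by $W_v$ for some $v\in[1,\kappa]$.

*Proof.* Combine Theorems 1 and 2. ∎

For fixed $\kappa>1$, the first term is at least $c_\kappa md$, the second is at least $-m$ by Lemma 3(a), and the third is nonnegative. The formula is therefore asymptotic to $\ln\hat A$ whenever $n$ and $d$ both tend to infinity, at any relative rate and uniformly in $K$.

## 3. Special cases

At the two ends of the range of $d/n$ we can estimate the attenuation itself to within a factor $1+o(1)$. Both arguments use integrations by parts modeled on Aomoto's treatment of the Selberg integral [16]. They also use the following lemma.

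**Lemma 4.** Let $p\ge1$, and let $w_0,w_1\ge0$ have finite moments, with $S_p(w_0)>0$. Then
$$
\ln\frac{S_p(w_0+w_1)}{S_p(w_0)}\le\int w_1(x)\,\frac{S_{p-1}(|x-\cdot|\,w_0)}{S_p(w_0)}\,dx .
$$

*Proof.* Let $\mathbf v(x)=(1,x,\dots,x^{p-1})^T$. The zonoid with support function $\mathbf u\mapsto\int(\mathbf u^T\mathbf v(x))_+w(x)\,dx$ has volume [17]
$$
\frac1{p!}\int\big|\det(\mathbf v(x_1),\dots,\mathbf v(x_p))\big|\prod_iw(x_i)\,d\mathbf x=S_p(w).
$$
Adding weights corresponds to Minkowski addition of zonoids. By the Brunn–Minkowski inequality, $t\mapsto\ln S_p(w_0+tw_1)$ is concave on $[0,\infty)$. The right side of the lemma is its derivative at $0$. ∎

**Known mean, few samples.** For $\gamma\ge4$, the solution of (2) is $l,r=\kappa(\sqrt\gamma\mp1)^2$, and $\Phi=\frac{\gamma-1}2\ln\kappa$. In this range we can bound the error independently of $\kappa$.

**Theorem 4.** If $d\ge4n$, then for every $\kappa\ge1$,
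$$
0\le\ln Z_n-\frac{n(d-n)}2\ln\kappa\le n\exp\Big(-\frac{(\sqrt d-2\sqrt n)^2}2\Big).
$$
The constant 4 is sharp: if $\gamma<4$ and $\kappa>1$, then $\Phi(\gamma,\kappa)>\frac{\gamma-1}2\ln\kappa$.

*Proof.* We may assume $\kappa>1$. Put
$$
D(s)=s-1-\ln s,\qquad\Theta(s)=\ln\kappa+s-f(\kappa s).
$$
Then $\Theta=0$ on $[1,\infty)$. On $(0,1)$ we have $0<\Theta\le D$, because $f(x)\ge1+\ln x$. Substituting $\mathbf Y=\sqrt\kappa\,\mathbf G$ in (1) gives
$$
Z_n=\kappa^{n(d-n)/2}\;\mathbb E\exp\Big(\frac n2\sum_{i=1}^n\Theta(s_i)\Big),
$$
where $\mathbf G$ is a standard Gaussian $d\times n$ matrix and the $s_i$ are the eigenvalues of $\mathbf G^T\mathbf G/n$. This proves the lower bound.

Let $s_*=\min_is_i$. Apply Lemma 4 with $w_0(s)=s^{(d-n-1)/2}e^{-ns/2}$ and $w_1=w_0\,(e^{n\Theta/2}-1)$. It shows that the logarithm of the expectation is at most
$$
\mathbb E\sum_i\big(e^{n\Theta(s_i)/2}-1\big)\le n\Pr(s_*<1)\;\mathbb E\big[e^{nD(s_*)/2}-1\,\big|\,s_*<1\big].
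$$
For $t\ge0$, the least singular value of $\mathbf G$ is below $\sqrt d-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [18, Theorem II.13]. Take $t=\sqrt d-2\sqrt n$. It remains to show that the conditional expectation is at most 1.

For $0<s<1$ and $0\le k\le n-1$, let
$$
\Pi_k=\Delta(\mathbf x)\prod_{j>k}(x_j-s)\prod_jw_0(x_j),\qquad B_k=\int_{(s,\infty)^{n-1}}\Pi_k\,d\mathbf x .
$$
The density $p(s)$ of $s_*$ is proportional to $w_0(s)B_0$, and $B_0'=-(n-1)B_1$.

For $k\ge1$, the integral of $\partial_{x_k}(x_k\Pi_k)$ is a nonpositive boundary term. Differentiating $\Delta$ produces the terms $\int x_k\Pi_k/(x_k-x_j)$. After symmetrizing in $x_j$ and $x_k$, such a term equals $B_k/2$ if $j<k$, and $-sB_{k+1}/2$ if $j>k$. The remaining terms sum to $\frac{d-n+1}2B_k-\frac n2(B_{k-1}+sB_k)$. Hence
$$
(d-n+k-ns)B_k\le nB_{k-1}+s(n-1-k)B_{k+1},
$$
where the last term is absent for $k=n-1$. The coefficient on the left is at least $2n$. Downward induction on $k$ therefore gives $B_k\le B_{k-1}$. It follows that on $(0,1)$,
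$$
(\ln p+nD)'\ge\frac{d-n-1}{2s}-\frac n2-(n-1)+n-\frac ns\ge\frac{n-1}{2s}-\frac n2+1>0 .
$$
Thus $pe^{nD}$ increases on $(0,1)$, while $e^{nD/2}$ decreases. By Chebyshev's association inequality,
$$
\mathbb E\big[e^{nD(s_*)/2}\,\big|\,s_*<1\big]\le\frac{\int_0^1e^{-nD/2}}{\int_0^1e^{-nD}}\le2 .
$$
The last step uses $D(1-u/2)\le D(1-u)/2$, which holds by convexity. This proves the upper bound.

For $\gamma<1$, sharpness follows from $\Phi>0$. For $1\le\gamma<4$, use the image of $\rho_1$ under $s\mapsto\kappa s$ as a competitor in Lemma 2. This gives
$$
n^2\Phi\ge\frac{n(d-n)}2\ln\kappa+\frac n2\int\Theta\rho_1 .
$$
The integral is positive because $(\sqrt\gamma-1)^2<1$. ∎

**Many samples.** Fix $\kappa>1$ and $\alpha>0$. From now on constants may depend on these two numbers, and on nothing else. Let $K$ be either a point, in which case put $\epsilon=0$, or a compact convex set containing a ball of diameter $\alpha$, in which case put $\epsilon=1$.

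The model has $d(d+1)/2+\epsilon d$ parameters. In the coordinates $\Sigma_{ij}$ with $i\le j$, together with $\boldsymbol\mu$ if $\epsilon=1$, its Fisher information has determinant $2^{-d}|\boldsymbol\Sigma|^{-(d+1+\epsilon)}$. Rissanen's approximation [3] is therefore
$$
\tilde A=\Big(\frac n{2\pi}\Big)^{\frac{d(d+1)}4+\frac{\epsilon d}2}\,2^{-d/2}\operatorname{vol}(K)^\epsilon\int_{\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I}|\boldsymbol\Sigma|^{-(d+1+\epsilon)/2}\,d\boldsymbol\Sigma ,
$$
with the convention $\operatorname{vol}(K)^0=1$. To find its error we need to know how many eigenvalues lie near an edge of the allowed spectrum.

**Lemma 5.** Let $\omega$ be positive, smooth and nonincreasing on $[a,b]$. Let $(x_1,\dots,x_{d-1})\in[a,b]^{d-1}$ have density proportional to $\Delta(\mathbf x)\prod_j(b-x_j)\omega(x_j)$. Then for $u\ge0$,
$$
\mathbb E\prod_j\Big(1+\frac u{b-x_j}\Big)\le\exp\Big(3d\sqrt{\frac u{b-a}}\Big).
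$$

*Proof.* Put $y_j=b-x_j$, $\Pi_k=\Delta(\mathbf y)\prod_{j>k}y_j\prod_j\omega(b-y_j)$ and $B_k=\int\Pi_k$. For $1\le k\le d-1$, the integral of $\partial_{y_k}\big((b-a-y_k)y_k\Pi_k\big)$ vanishes.

Differentiating the prefactor contributes $(b-a)B_k-2B_{k-1}$. Differentiating $\omega$ contributes a nonnegative amount. After symmetrizing in $y_j$ and $y_k$, differentiating $\Delta$ contributes $\frac{b-a}2B_k-B_{k-1}$ for each $j<k$, and $-\frac12B_{k-1}$ for each $j>k$. Thus
$$
(b-a)(k+1)B_k\le(d+k+1)B_{k-1}\le2d\,B_{k-1}.
$$
The expectation equals
$$
\sum_k\binom{d-1}ku^k\frac{B_k}{B_0}\le\sum_k\frac1{k!^2}\Big(\frac{2d^2u}{b-a}\Big)^k\le\exp\Big(2d\sqrt{\frac{2u}{b-a}}\Big).\qquad∎
$$

**Theorem 5.** There are $c,C,C_0>0$, depending only on $\kappa$ and $\alpha$, such that for all $d\ge1$ and $n\ge C_0d$,
$$
c\Big(\frac{d^2}{n^{1/2}}+\frac{d^{8/3}}{n^{2/3}}\Big)\le\ln\frac{\hat A(G^n_{K,\kappa})}{\tilde A}\le C\Big(\frac{d^2}{n^{1/2}}+\frac{d^{8/3}}{n^{2/3}}\Big).
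$$
In this range, $\hat A/\tilde A\to1$ if and only if $n/d^4\to\infty$.

*Proof.* Put $\tau=d^2/\sqrt n$, so that the expression in parentheses is $\tau+\tau^{4/3}$.

*Reduction to eigenvalues.* If $\epsilon=0$, then $\hat A=Z_n$. If $\epsilon=1$, convexity shows that the $t$-neighborhood of $\sqrt nK$ has volume at most $n^{d/2}\operatorname{vol}(K)\big(1+2t/(\alpha\sqrt n)\big)^d$. By (7) and (iii), with $T$ a standard exponential variable,
$$
1\le\frac{\hat A}{n^{d/2}\operatorname{vol}(K)Z_{n-1}}\le\mathbb E\exp\Big(\frac{2d\sqrt{2\kappa T}}{\alpha\sqrt n}\Big)\le e^{C(d/\sqrt n+d^2/n)}\le e^{2C\tau}.
$$
Since $f(x)=1+\ln x+D(h(x))$, the Wishart change of variables in (1) gives
$$
Z_{n-\epsilon}=\frac{(\pi n)^{d(n-\epsilon)/2}}{(2\pi e)^{nd/2}\,\Gamma_d(\frac{n-\epsilon}2)}\;Q\int_{\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I}|\boldsymbol\Sigma|^{-(d+1+\epsilon)/2}\,d\boldsymbol\Sigma ,
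$$
where
$$
Q=\frac{S_d(\omega\,e^{-nD(h)/2})}{S_d(\omega\,\mathbf 1_{[1,\kappa]})},\qquad\omega(x)=x^{-(d+1+\epsilon)/2}.
$$
For $0\le u\le n/4$, Stirling's formula gives $\Gamma(\frac n2-u)=\sqrt{2\pi}\,(\frac n2)^{(n-1)/2-u}e^{-n/2+O((1+u^2)/n)}$. Applying it to each factor of $\Gamma_d$ yields
$$
\ln Q-\frac{Cd^3}n\le\ln\frac{\hat A}{\tilde A}\le\ln Q+\frac{Cd^3}n+C\tau .
$$
Now $d^3/n=\tau^{4/3}(d/n)^{1/3}$. So for large $C_0$ it suffices to show that $\ln Q$ is of order $\tau+\tau^{4/3}$.

*Widening the interval.* For $0\le\delta\le1$, let $[a,b]=[e^{-\delta},\kappa e^\delta]$ and $J(\delta)=S_d(\omega\mathbf 1_{[a,b]})$. Put $\lambda=\frac12\ln\kappa+\delta$, substitute $x_i=\sqrt\kappa\,e^{\lambda t_i}$, and symmetrize under $\mathbf t\mapsto-\mathbf t$. Up to a factor independent of $\delta$, $J(\delta)$ equals
$$
\lambda^d\int_{[-1,1]^d}\prod_{i<j}\Big|\sinh\frac{\lambda(t_i-t_j)}2\Big|\,\cosh\Big(\frac{\epsilon\lambda}2\sum_it_i\Big)\,d\mathbf t .
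$$
Differentiate in $\lambda$, using $1\le u\coth u\le1+|u|$ and $0\le u\tanh u\le|u|$. This gives
$$
cd^2\le\frac{d(d+1)}{2\lambda}\le(\ln J)'(\delta)\le\frac{d(d+1)}{2\lambda}+\frac{d^2}2\le Cd^2 .\tag{8}
$$

Let $s$ be the distance from $\ln x$ to $[0,\ln\kappa]$. Then $D(h(x))\ge c\min(s,s^2)$, and $D(h(x))\le s^2$ when $s\le1$. The map $x\mapsto\kappa/x$ preserves $s$ and $[a,b]$. It turns $\Delta(\mathbf x)\prod_i\omega(x_i)\,d\mathbf x$ into a constant multiple of the same measure with $-\epsilon$ in place of $\epsilon$, and the new weight is still decreasing. So the estimates below for the right edge also apply to the left edge.

*Upper bound.* Let $P(x)=\omega(x)\,S_{d-1}(|x-\cdot|\,\omega\mathbf 1_{[a,b]})/J(\delta)$. Bound $e^{-nD(h)/2}$ by 1 on $[a,b]$. Then Lemma 4 and (8) give
$$
\ln Q\le Cd^2\delta+\int_{x\notin[a,b]}P(x)\,e^{-nD(h(x))/2}\,dx .
$$
We also have $aP(a)+bP(b)=(\ln J)'(\delta)\le Cd^2$.

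For $x=be^t$ with $t>0$, we have $x-b\le e^tbt$, and hence $1+\frac{x-b}{b-x_j}\le e^t\big(1+\frac{bt}{b-x_j}\big)$. By Lemma 5,
$$
xP(x)\le bP(b)\exp\big(dt+Cd\sqrt t\big).
$$
Since $t\le s$, and the left edge is treated in the same way,
$$
\ln Q\le Cd^2\delta+Cd^2\int_\delta^\infty\exp\big(ds+Cd\sqrt s-cn\min(s,s^2)\big)\,ds .
$$
Take $\delta=C_1(d/n)^{2/3}$ with $C_1$ large, and then take $C_0$ large. Then $\delta\le1$, and the exponent is at most $-\frac c2n\min(s,s^2)$ for all $s\ge\delta$. The integral is therefore at most $C/\sqrt n$, and $\ln Q\le C(\tau^{4/3}+\tau)$.

*Lower bound.* Now let $\delta\in(0,1]$ be arbitrary. Draw $\mathbf x\in[a,b]^d$ with density proportional to $\Delta(\mathbf x)\prod_i\omega(x_i)$, and let $N$ count the coordinates outside $[1,\kappa]$. Jensen's inequality and (8) give
$$
\ln Q\ge cd^2\delta-\frac n2\delta^2\,\mathbb EN .
$$
By (8) again, $\Pr(N\ge1)=1-J(0)/J(\delta)\le C\min(1,d^2\delta)$.

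Condition on the largest coordinate being $b'>\kappa$. The other coordinates then have the law of Lemma 5 on $[a,b']$. Take $u=b'-\kappa\le2\kappa\delta$ in that lemma. Each coordinate above $\kappa$ contributes a factor of at least 2 to the product. By Jensen's inequality, the conditional expected number of the other coordinates above $\kappa$ is at most $Cd\sqrt\delta$. The same holds at the left edge, so
$$
\mathbb EN\le C\min(1,d^2\delta)\,(1+d\sqrt\delta)\le2C\min(d^2\delta,\,d\sqrt\delta).
$$
Consequently,
$$
\ln Q\ge d^2\delta\big(c-Cn\min(\delta^2,\delta^{3/2}/d)\big).
$$
Take $\delta=c_1\max\big(n^{-1/2},(d/n)^{2/3}\big)$ with $c_1$ small. This gives $\ln Q\ge c\max(\tau,\tau^{4/3})$, which completes the proof. ∎

For $d=1$, Theorem 5 gives the linear growth of the attenuation, with relative error of order $n^{-1/2}$, found in [2]. In general, Rissanen's approximation becomes exact only once $n$ is much larger than the square of the number of parameters.
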